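# Complexity of Fixed-Horizon Markov Decision Process Problems: One Level of Counting per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward induction solves a Markov decision process one step at a time. We ask what a single step costs. Consider processes given by circuits, fix a horizon $h\ge2$, and ask whether some history-dependent policy has positive expected reward. For fully observable processes with explicitly listed actions, this problem is complete for $\mathrm C_{h-1}\mathrm P$, level $h-1$ of the counting hierarchy. With exponentially many actions it is complete for $\mathrm{NP}^{\mathrm C_{h-1}\mathrm P}$. Partial observability raises both classes by exactly one level. Exponentially many actions and exponentially long numbers together cost no more than one extra step. For fully observable processes given by tables, horizon $\log^i n$ gives a $\mathrm{TC}^i$-complete problem for every $i\ge1$.

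The lower bounds for listed actions hold even if the controller can do nothing but quit, for a payment fixed in advance. As a consequence, a game on random subset sums, with $k$ chances to quit and a prize for meeting a budget exactly, is complete for $\mathrm C_{k+1}\mathrm P$. All results concern exact comparison with a threshold.

*Key Words and Phrases:* Markov decision processes, optimal stopping, counting hierarchy, threshold circuits, succinct representations

## 1. INTRODUCTION

Many plans are short. A drug passes through three rounds of trials, and a contract may be cancelled on two dates. Each stage can have an astronomical number of outcomes, but there are only a few moments at which anyone decides anything. Hardness proofs that need a long sequence of decisions say little about such problems.

Mundhenk, Goldsmith, Lusena, and Allender [2000], cited below as MGLA, classified policy existence for Markov decision processes (MDPs) and their partially observable version (POMDPs). They varied the observability, the policy type, the representation, and the number of actions. Their shortest horizon is the length of the input.

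For processes represented by circuits, their results have a gap in the middle. Evaluating a policy for an unobservable process is PP-complete, and choosing one action out of exponentially many is $\mathrm{NP}^{\mathrm{PP}}$-complete. Choosing an action after every observation is PSPACE-complete, whether observability is full or partial. What does the second decision cost, and the third?

*The obstacle.* Level $D$ of the counting hierarchy is described by $D$ nested majority quantifiers, each of which rounds a count to 0 or 1. An MDP only averages and maximizes, so the value of a state is a convex function of the values of later states. Rounding is not convex. The obstacle looks most serious in optimal stopping, where the only nonlinear operation is a maximum with a constant. We remove it, with no loss of depth, by an identity that counts the pairs of inputs of a threshold gate (Lemma 4.1).

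*Results overview.* The main results are in Table 1. "Compressed" and "succinct" are MGLA's two circuit representations, with numbers of polynomial and exponential length respectively.

**Table 1.** History-dependent policy existence at a fixed horizon $h\ge2$.

| | compressed, few actions | compressed | succinct |
|---|---|---|---|
| fully observable | $\mathrm C_{h-1}\mathrm P$-complete | $\mathrm{NP}^{\mathrm C_{h-1}\mathrm P}$-complete | in $\mathrm{MA}^{\mathrm C_{h-1}\mathrm P}$ |
| partially observable | $\mathrm C_{h}\mathrm P$-complete | $\mathrm{NP}^{\mathrm C_{h}\mathrm P}$-complete | in $\mathrm{MA}^{\mathrm C_{h}\mathrm P}$ |

Thus PP and $\mathrm{NP}^{\mathrm{PP}}$ are the case $h=2$ of the first row. Hiding the state is worth exactly one step. One further chance to stop is worth at least as much as exponentially many actions and exponential precision combined (Corollary 5.7).

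For MDPs given by tables, the horizon corresponds to threshold circuit depth (Theorem 5.1). If the process runs for polynomially many steps but decisions are allowed at only a few of them, we obtain Table 2. Its last column is due to Papadimitriou and Tsitsiklis [1987] and MGLA.

**Table 2.** Completeness for MDPs with horizon $n=|M|$, by number of decision epochs.

| | fixed $k\ge0$ | $\log^i n$, $i\ge1$ | unrestricted |
|---|---|---|---|
| tables | PL | $\mathrm{TC}^i$ | P |
| compressed, few actions | $\mathrm C_{k+1}\mathrm P$ | not treated | PSPACE |

The hard instances need not contain a circuit. Suppose that random items are added to a running total, that we win if the total ends exactly at $T$, and that on $k$ dates we may quit for a stated sum. Deciding whether this game is worth a given price is $\mathrm C_{k+1}\mathrm P$-complete. If "exactly $T$" becomes "at least $T$", the problem is in $\mathrm P^{\mathrm{PP}}$ for any number of dates (Section 6.1).

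Section 2 gives definitions and Section 3 discusses earlier work. Section 4 contains the simulation of threshold gates. Section 5 treats the three representations, and Section 6 treats special cases.

## 2. DEFINITIONS AND PRELIMINARIES

### 2.1 Complexity Classes

The counting hierarchy is defined by $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{j+1}\mathrm P=\mathrm{PP}^{\mathrm C_j\mathrm P}$. We write PH for the polynomial hierarchy and MA for Merlin–Arthur proofs.

A function is in $\mathrm{GapP}^A$ if it is the difference of two $\#\mathrm P^A$ functions. This class is closed under subtraction, multiplication, and uniform sums of exponentially many terms. The sets $\{x:f(x)>0\}$ with $f\in\mathrm{GapP}^A$ are exactly those in $\mathrm{PP}^A$, and $f$ itself can be computed with a $\mathrm{PP}^A$ oracle [Fenner et al. 1994].

We use four more facts. In the last three, $A$ is any oracle; the published proofs relativize.

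- **(F1)** For $D\ge1$, a set $L$ is in $\mathrm C_D\mathrm P$ if and only if $x\in L\Leftrightarrow \mathsf My_1\cdots\mathsf My_D\,R(x,y_1,\dots,y_D)$ for some $R\in\mathrm P$ and polynomial $p$. Here $\mathsf My$ means "for more than half of the $y\in\{0,1\}^{p(|x|)}$". Every set in $\mathrm{NP}^{\mathrm C_D\mathrm P}$ is obtained by applying one polynomially bounded existential quantifier to a set in $\mathrm C_D\mathrm P$ [Wagner 1986; Torán 1991].
- **(F2)** $\mathrm{PP}^{\mathrm{PH}^A}\subseteq \mathrm P^{\mathrm{PP}^A}$ [Toda 1991].
- **(F3)** $\mathrm{PP}^A$ is closed under polynomial-time truth-table reductions [Fortnow and Reingold 1996].
- **(F4)** $\mathrm{BPP}^A\subseteq\mathrm{PH}^A$ [Lautemann 1983] and $\mathrm{MA}^A\subseteq\mathrm{PP}^A$ [Vereshchagin 1992].

In particular,
$$\mathrm C_j\mathrm P\subseteq\mathrm{NP}^{\mathrm C_j\mathrm P}\subseteq\mathrm{MA}^{\mathrm C_j\mathrm P}\subseteq\mathrm C_{j+1}\mathrm P .$$

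The class $\mathrm{TC}^i$ is defined by logspace-uniform circuits of polynomial size and depth $O(\log^i n)$, with NOT gates and unbounded fan-in AND, OR, and MAJORITY gates. Multiplication, iterated addition, and comparison of integers are in $\mathrm{TC}^0$ (see [Vollmer 1999]). PL is probabilistic logspace with unbounded error. It is closed under logspace-uniform $\mathrm{AC}^0$ Turing reductions [Allender and Ogihara 1996; Ogihara 1998].

Completeness is under many-one reductions. These use logarithmic space for classes within P and polynomial time otherwise.

### 2.2 Processes, Policies, and Representations

We follow MGLA. A POMDP $M$ has an initial state $s_0$, transition probabilities $t(s,a,s')$ that are binary fractions, integer rewards $r(s,a)$, and an observation $o(s)$ for each state. Each sum $\sum_{s'}t(s,a,s')$ is 1 or 0, and in the second case the process ends. In an MDP, $o(s)=s$.

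With horizon $h$, actions are taken and rewards collected at times $1,\dots,h$. A history-dependent policy maps the observations made so far to an action. The *policy existence problem* asks whether some such policy has positive expected total reward. For MDPs, policies depending only on the state and the time give the same answer.

A *flat* representation consists of tables. A *compressed* representation consists of circuits that output $t$, $r$, and $o$. In a *succinct* representation, the circuits for $t$ and $r$ receive a bit position and output one bit, so these numbers may be exponentially long. Names of states, actions, and observations always have polynomial length. A process has *few actions* if its actions are listed in the input.

We assume that inputs are legal descriptions. For compressed inputs this assumption is harmless. If $\rho(s,a)$ denotes a row sum, legality says that $\sum_{s,a}\rho^2(1-\rho)^2=0$. This is a PP condition, and by (F3) it can be added to our algorithms.

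### 2.3 Buyout Problems

A *buyout problem with $k$ offers* is based on a Markov chain that makes $k+1$ moves. Each move is determined by the current state and a block of fair coins.

After move $j\le k$, the player sees the state and either accepts the *offer* $b_j$ and leaves, or continues. The offer does not depend on the state. A player who never leaves receives a *prize* of 0 or 1, determined by the final state. The problem is *profitable* if the largest expected payoff exceeds a given *price* $c$. Offers and price are binary fractions in $[0,1]$.

A buyout problem is an MDP with two actions, *stop* and *go*, of which the first ends the process. At $s_0$ they have rewards 0 and $-c$. After move $j\le k$ they have rewards $b_j$ and 0. After the last move, both pay the prize and end the process. Multiplying by a power of two makes the rewards integers. For every horizon of at least $k+2$, this MDP has a policy with positive expected reward exactly when the problem is profitable.

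## 3. EARLIER COMPLEXITY RESULTS

Papadimitriou and Tsitsiklis [1987] proved P-completeness for flat MDPs and PSPACE-completeness for flat POMDPs, both with polynomial horizon. MGLA added the PL, PP, and $\mathrm{NP}^{\mathrm{PP}}$ results that we extend here. Their NEXP-hardness proofs for stationary and time-dependent policies in compressed POMDPs already use a bounded number of steps. Their PSPACE-hardness proofs do not. Later work has addressed approximation [Lusena et al. 2001], binary horizons [Balaji et al. 2019], and multiple environments [Brice et al. 2026; Bovy et al. 2026].

The closest work is on *rational proofs*. A rational Merlin–Arthur game can be read as a compressed MDP in which the optimal actions carry the answer. Azar and Micali [2012] showed that games with a constant number of rounds decide exactly the counting hierarchy. Versions for threshold circuits appear in [Azar and Micali 2013; Guo et al. 2014]. The connection between rounds of expected-reward maximization and levels of counting is therefore theirs.

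In those protocols, Merlin announces a count in each round and is paid by a quadratic scoring rule. In the compressed setting this takes exponentially many actions per step. Our controller announces nothing and can only leave. We also obtain many-one completeness for the sign of the value, with matching upper bounds at each horizon.

Our simulation, like theirs, makes use of a quadratic function of a count. It also uses two devices familiar from option pricing [Breeden and Litzenberger 1978]: a step function is a difference of two call payoffs, and a quadratic is a sum of call payoffs.

Braverman and Pasricha [2014] proved that pricing options with unbounded compounding is PSPACE-hard, and gave oracle lower bounds for bounded compounding. Complete problems for higher counting levels are known when the nested thresholds are part of the question, as in [Wagner 1986] and in the $\mathrm{PP}^{\mathrm{PP}}$-complete same-decision probability of Choi et al. [2012]. Our problems compare a single expected payoff with a single threshold.

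## 4. FROM THRESHOLD GATES TO OFFERS

Let $m\ge2$ be a power of two. A *layered circuit* of depth $D\ge1$ and fan-in $m$ has gates in layers $0,\dots,D$. A gate $g$ in layer 0 has a given value $[g]\in\{0,1\}$. A gate in layer $j\ge1$ has inputs $g_1,\dots,g_m$ in layer $j-1$, possibly repeated, and a threshold $\theta\in\{1,\dots,m\}$. Its value is 1 if at least $\theta$ inputs have value 1, and 0 otherwise. One gate in layer $D$ is the output.

We assume that every layer contains constant gates $\mathbf 0$ and $\mathbf 1$, and a complement $\bar g$ of each gate $g$. This costs no depth. A constant reads $m$ copies of the same constant, and $\bar g$ reads $\bar g_1,\dots,\bar g_m$ with threshold $m-\theta+1$.

Write $x^+=\max(x,0)$.

**Lemma 4.1.** *For each gate $g$ in a layer $j\ge1$, there is an explicit table $(g_{\rho,i})$ of gates of layer $j-1$, with $2m^2$ rows and $2m$ columns, such that*
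$$\sum_{\rho}\Big(\sum_i[g_{\rho,i}]-m\Big)^+=\binom m2+[g].$$

**Proof.** Let $N$ be the number of inputs of $g$ with value 1. Call $(\sum_i[g_{\rho,i}]-m)^+$ the *excess* of row $\rho$. We use three kinds of rows, each filled up to length $2m$ with $\mathbf 0$.

| row | entries | excess |
|---|---|---|
| $A_k$ | $g_1,\dots,g_m$ and $m-k$ copies of $\mathbf 1$ | $(N-k)^+$ |
| $\bar A_k$ | $\bar g_1,\dots,\bar g_m$ and $m-k$ copies of $\mathbf 1$ | $(m-N-k)^+$ |
| $B_{u,v}$ | $g_u$, $\bar g_v$ and $m-1$ copies of $\mathbf 1$ | $[g_u]\,(1-[g_v])$ |

Take all these rows for $1\le k,u,v\le m$. Their total excess is
$$\binom N2+\binom{m-N}2+N(m-N)=\binom m2,$$
since a pair of inputs consists of two ones, two zeros, or one of each.

Now replace $A_\theta$ by $A_{\theta-1}$. The total increases by $(N-\theta+1)^+-(N-\theta)^+$, which equals $[g]$. There are $m^2+2m\le2m^2$ rows. Complete the table with rows of $\mathbf 0$s. □

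The subtraction needed for rounding has thus been carried out by deleting a term from a sum whose value is constant.

**Lemma 4.2.** *For each layered circuit of depth $D$, there is a buyout problem with $D-1$ offers that is profitable if and only if the output is 1. The offers and price have $O(D\log m)$ bits. They depend only on $m$, $D$, and the threshold of the output gate.*

**Proof.** The states are $s_0$, the gates of layer 0, and the pairs $(g,\rho)$, where $g$ is in one of the layers $1,\dots,D-1$ and $\rho$ is a row of its table. To *enter* a gate of layer 0 is to move to that gate, whose prize is its value. To enter a higher gate $g$ is to move to $(g,\rho)$ for a uniformly random $\rho$.

From $s_0$, the chain enters a uniformly random input of the output gate. From $(g,\rho)$, it enters $g_{\rho,i}$ for a uniformly random $i$. It therefore makes $D$ moves.

Put $\alpha_0=0$ and $\beta_j=(4m^3)^{-j}$. For $j\ge1$, put
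$$\gamma_j=\alpha_{j-1}+\frac{\beta_{j-1}}2,\qquad \alpha_j=\gamma_j+\beta_j\binom m2 .$$
The offer in layer $j$ is $\gamma_j$.

Let $W(g)$ be the optimal expected payoff on entering $g$. We claim that $W(g)=\alpha_j+\beta_j[g]$ for each $g$ in layer $j<D$. This holds for $j=0$. If it holds in layer $j-1$, then the value of a state $(g,\rho)$ in layer $j$ is
$$\max\Big(\gamma_j,\ \alpha_{j-1}+\frac{\beta_{j-1}}{2m}\sum_i[g_{\rho,i}]\Big)
=\gamma_j+\frac{\beta_{j-1}}{2m}\Big(\sum_i[g_{\rho,i}]-m\Big)^+ .$$
Averaging over the $2m^2$ rows and applying Lemma 4.1 gives $W(g)=\gamma_j+\beta_j\big(\binom m2+[g]\big)$, as claimed.

Each offer is the midpoint of $W(\mathbf 0)$ and $W(\mathbf 1)$ in the layer below. By induction, all offers and values lie in $[0,1]$.

Suppose that the output gate has threshold $\theta$ and $N$ inputs of value 1. The optimal expected payoff from $s_0$ is $\alpha_{D-1}+\beta_{D-1}N/m$. This exceeds the price $c=\alpha_{D-1}+\beta_{D-1}(\theta-1)/m$ exactly when $N\ge\theta$. □

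Applying this to exponentially large circuits gives a normal form for the counting hierarchy.

**Lemma 4.3.** *Let $L\in\mathrm C_D\mathrm P$ with $D\ge1$. There is a polynomial-time predicate $F$ such that $x\in L$ if and only if*
$$\mathbb E_{z_1}\max\Big(b_1,\ \mathbb E_{z_2}\max\big(b_2,\ \cdots\ \max(b_{D-1},\ \mathbb E_{z_D}F(x,z_1,\dots,z_D))\cdots\big)\Big)>c. \tag{1}$$
*The $z_j$ are blocks of fair coins. Their lengths and the numbers $b_j,c\in[0,1]$ depend only on $|x|$ and are computable in time polynomial in $|x|$.*

*For a quantified Boolean formula with $D$ variables, an equivalent inequality of the form (1) can be constructed in polynomial time, with $F$ given by a circuit.*

**Proof.** The expression in (F1) is a layered circuit with $m=2^{p(|x|)}$ and thresholds $m/2+1$. Its gates in layer $j$ are the tuples $(y_1,\dots,y_{D-j})$, and the values in layer 0 are given by $R$. Add complements and constants, and apply Lemma 4.2.

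Given the name of $g$ and indices $\rho$ and $i$, the name of $g_{\rho,i}$ can be computed in polynomial time. Hence so can the prize $F$ reached with given coins. Seeing the coins is worth no more than seeing the state, because the future depends only on the state. The left side of (1) is therefore the optimal expected payoff.

A quantified Boolean formula is a layered circuit with $m=2$, with threshold 1 for $\exists$ and threshold 2 for $\forall$. The same construction applies, and it takes time polynomial in the size of the formula. □

## 5. VERY SHORT HORIZONS

### 5.1 Flat Representations

**Theorem 5.1.** *For each $i\ge1$, policy existence for flat MDPs $M$ with horizon $\lceil\log|M|\rceil^i$ is $\mathrm{TC}^i$-complete. It is already hard for buyout problems.*

**Proof.** Starting with $V_0=0$, compute
$$V_j(s)=\max_a\Big(r(s,a)+\sum_{s'}t(s,a,s')V_{j-1}(s')\Big)$$
for all $s$ in parallel. All numbers have polynomial length, so each round is in $\mathrm{TC}^0$. The total depth is proportional to the horizon.

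For hardness, take a $\mathrm{TC}^i$ circuit with its input, and let $D=O(\log^i n)$ bound its depth. AND, OR, and MAJORITY are threshold gates, and NOT $g$ is a gate with threshold 1 reading $\bar g$. Pad all input lists with $\mathbf 0$ to a common power of two $m=n^{O(1)}$.

Make one copy of each gate for each layer, reading the copies in the layer below. Input gates are constants in every layer, and the other gates have value 0 in layer 0. By induction, the copy in layer $j$ of a gate of depth at most $j$ has the correct value.

Lemma 4.2 now gives an MDP of polynomial size that ends within $D+1$ steps. Its tables can be written in logarithmic space, since the offers and price are sums of shifted integers of $O(\log n)$ bits. Adding polynomially many unreachable states ensures that $\lceil\log|M|\rceil^i\ge D+1$. □

### 5.2 Compressed Representations

Fix $h\ge2$. To treat both kinds of observability together, put
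$$D=h-1\ \text{ for MDPs},\qquad D=h\ \text{ for POMDPs}.$$

A direct upper bound would alternate counting with maximization over exponentially many actions. Toda's theorem absorbs all the maximizations except the outermost.

**Lemma 5.2.** *Policy existence for compressed processes with horizon $h$ is in $\mathrm{NP}^{\mathrm C_D\mathrm P}$. With few actions it is in $\mathrm C_D\mathrm P$.*

**Proof.** A *decision point* $\eta$ at time $j$ is a pair $(j,s)$ for an MDP, and a sequence $(o_1,a_1,\dots,a_{j-1},o_j)$ for a POMDP. Letting a policy see its earlier actions adds nothing, since it can recompute them.

We define a policy $\pi$ backward in time. For $\eta$ at time $j$, let
$$Q(\eta,a)=\sum_{l=j}^{h}\ \sum\ r(\sigma_l,a_l)\prod_{i<l}t(\sigma_i,a_i,\sigma_{i+1}). \tag{2}$$
The inner sum is over sequences of states and actions that end at time $l$, agree with $\eta$, have $a_j=a$, and follow $\pi$ after time $j$. For an MDP, the sequences and the product start at time $j$. For a POMDP, they start in $s_0$ at time 1.

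Thus $Q$ is the expected remaining reward, multiplied in the POMDP case by the probability of the observations in $\eta$ under its actions. Let $\pi(\eta)$ be the least action maximizing $Q(\eta,\cdot)$. By backward induction, $\pi$ is optimal. The instance is positive exactly when $Q(\eta_1,a)>0$ for some $a$, where $\eta_1$ is the initial decision point.

Let $\Pi_j$ be the set of triples $(M,\eta,\pi(\eta))$ with $\eta$ at time $j$ or later. After scaling by a power of two, (2) is a $\mathrm{GapP}^{\Pi_{j+1}}$ function. Comparisons of the values $Q$ at time $j$, with each other or with 0, are therefore in $\mathrm{PP}^{\Pi_{j+1}}$.

We claim that $\Pi_j\in\mathrm{PH}^{\mathrm C_{D+1-j}\mathrm P}$ for $2\le j\le D+1$. Start with $j=D+1$. For a POMDP this set is empty. For an MDP it describes the maximization of $r(s,a)$ at the last step, and is in coNP.

If the claim holds for $j+1$, then (F2) puts the comparisons at time $j$ in $\mathrm P^{\mathrm C_{D+1-j}\mathrm P}$. One universal quantifier over competing actions defines $\pi(\eta)$, which proves the claim for $j$.

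In particular, the test $Q(\eta_1,a)>0$ is in $\mathrm P^{\mathrm C_D\mathrm P}$. Guessing $a$ gives the first bound.

With few actions, all competitors can be tried in turn, and the same induction gives $\Pi_j\in\mathrm P^{\mathrm C_{D+1-j}\mathrm P}$. Each test $Q(\eta_1,a)>0$ is then in $\mathrm{PP}^{\mathrm C_{D-1}\mathrm P}=\mathrm C_D\mathrm P$. By (F3), so is their disjunction. □

**Lemma 5.3.** *Policy existence for compressed processes with horizon $h$ is hard for $\mathrm{NP}^{\mathrm C_D\mathrm P}$. With only the actions stop and go, it is hard for $\mathrm C_D\mathrm P$.*

**Proof.** For $L\in\mathrm C_D\mathrm P$, regard (1) as a buyout problem whose state is the sequence of coins tossed so far. Its transition probabilities and rewards are computable in polynomial time. Section 2.3 turns it into a compressed two-action MDP with horizon $D+1$.

For POMDPs we have $D\ge2$ and must save one step. Toss $z_D$ together with $z_{D-1}$, and let the observation omit $z_D$. In the resulting state, *go* pays $F$ immediately and ends the process. Since $z_D$ is independent of everything observed, the optimal payoff is unchanged. The horizon is now $D$.

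Now let $L\in\mathrm{NP}^{\mathrm C_D\mathrm P}$. By (F1), $x\in L$ if and only if $\langle x,y\rangle\in L'$ for some $y$ of a fixed polynomial length, where $L'\in\mathrm C_D\mathrm P$. Let the actions be the strings $y$. At $s_0$, action $y$ is recorded in the state and acts as *go* in the process built for $\langle x,y\rangle$. Afterward, the all-zero string means *stop* and every other string means *go*. Some policy has positive expected reward exactly when one of these buyout problems is profitable. □

**Theorem 5.4.** *Fix $h\ge2$, and consider history-dependent policy existence with horizon $h$.*

1. *For compressed MDPs it is $\mathrm{NP}^{\mathrm C_{h-1}\mathrm P}$-complete, and with few actions it is $\mathrm C_{h-1}\mathrm P$-complete.*
2. *For compressed POMDPs it is $\mathrm{NP}^{\mathrm C_h\mathrm P}$-complete, and with few actions it is $\mathrm C_h\mathrm P$-complete.*

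This follows from the two lemmas. In particular, compressed POMDPs with horizon $h$ are polynomial-time equivalent to compressed MDPs with horizon $h+1$.

### 5.3 Succinct Representations

Exponentially long numbers have to be multiplied, added, and compared at every step. One might expect a charge of several counting levels each time. In fact, the total charge is at most one level. This parallels the theorem of Goldmann et al. [1992] that large weights cost only one extra layer in constant-depth threshold circuits. We use standard fingerprinting modulo a random prime.

**Lemma 5.5.** *Let $c\in\mathrm{GapP}^A$, and let $J=2^{p(|x|)}$ for a polynomial $p$. The sign of $\sum_{0\le j<J}c(x,j)2^j$ can be determined in $\mathrm{BPP}^{\mathrm{PP}^A}$.*

**Proof.** Write $c_j=c(x,j)$, and choose a positive bound $B\ge\max_j|c_j|$ with polynomially many bits. Define $S_J=0$ and $S_j=2S_{j+1}+c_j$. We want the sign of $S_0$.

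Call $j$ *small* if $|S_j|\le B$. If $|S_{j+1}|>B$, then $|S_j|>B$ and the two numbers have the same sign. The small indices therefore form an interval $\{j^*,\dots,J\}$.

For a prime $q$ of polynomial length, $S_j\bmod q$ can be obtained from the $\mathrm{GapP}^A$ function $\sum_{i\ge j}c_i\,(2^{i-j}\bmod q)$. Call a prime $q>2B$ *good* if it divides no nonzero number $S_j-s$ with $|s|\le B$.

There are at most exponentially many such numbers, each of at most exponential length. Together they have at most exponentially many prime factors. A random prime of sufficiently large polynomial length is therefore good with probability at least $3/4$.

For a good prime, $j$ is small exactly when $S_j$ has a residue in $[-B,B]$, and that residue then equals $S_j$. Binary search finds $j^*$ and $S_{j^*}$. If $j^*=0$, we are done. Otherwise the required sign is that of $2S_{j^*}+c_{j^*-1}$. □

**Theorem 5.6.** *For fixed $h\ge2$, policy existence with horizon $h$ is in $\mathrm{MA}^{\mathrm C_{h-1}\mathrm P}$ for succinct MDPs, and in $\mathrm{MA}^{\mathrm C_h\mathrm P}$ for succinct POMDPs.*

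**Proof.** We follow the proof of Lemma 5.2. The base case remains in PH, since two long rewards can be compared using their signs and their highest differing bit.

Each term of (2) is a product of at most $h$ numbers. Expand each number into its bits, multiply out, and collect equal powers of two. After scaling, $Q(\eta,a)$ becomes a sum $\sum_l c_l2^l$ over exponentially many positions. The coefficient $c_l$ is a signed count of trajectories together with tuples of bit positions, so it is in $\mathrm{GapP}^{\Pi_{j+1}}$. The same holds for a difference of two values of $Q$.

Suppose that $\Pi_{j+1}\in\mathrm{PH}^{\mathrm C_{D-j}\mathrm P}$. By Lemma 5.5 and (F2), the comparisons at time $j$ are in $\mathrm{BPP}^{\mathrm C_{D+1-j}\mathrm P}$. By (F4), $\Pi_j\in\mathrm{PH}^{\mathrm C_{D+1-j}\mathrm P}$, so the induction goes through.

At time 1, Merlin names an action $a$, and Arthur tests $Q(\eta_1,a)>0$ in $\mathrm{BPP}^{\mathrm C_D\mathrm P}$. □

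Together with (F4) and Lemma 5.3, this gives the following.

**Corollary 5.7.** *For fixed $h\ge2$, policy existence for succinct MDPs with horizon $h$, with no restriction on the number of actions, reduces to policy existence for compressed buyout problems with horizon $h+1$.*

## 6. SPECIAL CASES

### 6.1 Meeting a Budget Exactly

A *budget game* is a buyout problem given by $k+1$ lists of nonnegative integers, a target $T$, offers $b_1,\dots,b_k$, and a price. All numbers are in binary. The state is a running total, initially 0. In move $j$, each number in list $j$ is added to the total independently with probability $1/2$. The prize is 1 if the final total equals $T$.

**Theorem 6.1.** *For fixed $k\ge0$, deciding whether a budget game with $k$ offers is profitable is $\mathrm C_{k+1}\mathrm P$-complete. If $k$ is unrestricted, the problem is PSPACE-complete.*

**Proof.** Seeing the coins is worth the same as seeing the total. With the coins as its state, the game is a compressed two-action MDP with horizon $k+2$, and Lemma 5.2 applies. For unrestricted $k$, depth-first backward induction uses polynomial space.

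For hardness, start from (1) with $D=k+1$, and write $F(x,\cdot)$ as a circuit of NAND gates. For a gate with inputs $u,v$, introduce 0–1 variables $w,s$ and the equation
$$u+v+2w+s=3 .$$
For any bits $u,v$, this has exactly one solution, and in that solution $w=\mathrm{NAND}(u,v)$. Use $w$ as the output of the gate, and add an equation saying that the output of the circuit is 1.

Every left side lies between 0 and 5. Multiplying the equations by distinct powers of 6 and adding them therefore gives a single equivalent equation $\sum_i a_ix_i=T$.

Put the coefficients of the variables of $z_j$ in list $j$. Put those of the new variables, say $e$ in number, in the last list. For fixed $z_1,\dots,z_D$, exactly $F(x,z_1,\dots,z_D)$ settings of the new variables solve the equation. The expected prize, given $z_1,\dots,z_D$, is thus $2^{-e}F$.

Multiply all offers and the price by $2^{-e}$. Both sides of (1) are then multiplied by $2^{-e}$, so the game is profitable exactly when (1) holds. The last part of Lemma 4.3 gives PSPACE-hardness in the same way. □

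MGLA observed that asking for an exact expected reward can change the complexity of a problem. Exactness matters here too.

**Proposition 6.2.** *If the prize is paid whenever the final total is at least $T$, profitability is in $\mathrm P^{\mathrm{PP}}$, even for unrestricted $k$.*

**Proof.** Let $W_j(S)$ be the optimal expected payoff after declining offer $j$ with total $S$. Here $S$ ranges over the integers from 0 to the sum of the first $j$ lists. By backward induction, $W_j$ is nondecreasing. It is therefore optimal to accept exactly when $S<\tau_j$, for some integer $\tau_j$ of polynomial length.

Given $\tau_{j+1},\dots,\tau_k$ as part of the input, $W_j(S)$ is a GapP function up to scaling. Binary search with a PP oracle finds $\tau_k,\dots,\tau_1$ in turn. A final evaluation gives the payoff of the resulting policy. □

### 6.2 Stochastic Satisfiability

Consider formulas $\exists Y_1\mathsf RZ_1\cdots\exists Y_k\mathsf RZ_k\,\varphi$, where $\varphi$ is in conjunctive normal form. Existential blocks maximize, and random blocks average over uniform assignments. We ask whether the value exceeds a given binary fraction. This problem is PSPACE-complete for unrestricted $k$ [Papadimitriou 1985] and $\mathrm{NP}^{\mathrm{PP}}$-complete for $k=1$ [Littman et al. 1998].

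**Corollary 6.3.** *For fixed $k\ge1$, this problem is $\mathrm{NP}^{\mathrm C_k\mathrm P}$-complete. If every existential block has one variable, it is $\mathrm C_k\mathrm P$-complete.*

**Proof.** The formula is a compressed MDP with horizon $k+1$, in which the threshold is charged at the first step. Lemma 5.2 gives both upper bounds.

For hardness, use the fully observable instances of Lemma 5.3 with $D=k$. Let $Y_1$ be the first action, or a dummy variable in the second case. Let $Y_{j+1}$ be one variable saying whether offer $j$ is accepted, and let $Z_j$ be $z_j$. The payoff is a binary fraction in $[0,1]$, computable in polynomial time from these variables.

Add random bits to $Z_k$, and construct a circuit that accepts with probability equal to that payoff. Express the circuit in conjunctive normal form with one new variable per gate, and add these variables to $Z_k$ as well. Exactly one setting of them is consistent with the other variables. The value is therefore multiplied by a known power of two. Use the price, multiplied by the same power, as the threshold. □

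### 6.3 Few Decision Epochs

Return to MGLA's horizon $|M|$. Suppose that the input lists certain times as *decision epochs*, and that a designated default action must be taken at all other times.

**Theorem 6.4.** *Fix $k\ge0$ and $i\ge1$.*

1. *For flat MDPs, policy existence is PL-complete with at most $k$ epochs, and $\mathrm{TC}^i$-complete with at most $\lceil\log|M|\rceil^i$ epochs.*
2. *For compressed MDPs with few actions and at most $k$ epochs, it is $\mathrm C_{k+1}\mathrm P$-complete.*

**Proof.** (1) Given a table of actions for the later epochs, comparing two actions at a given state and epoch is in PL. Indeed, choose one of two copies of the process at random, take one of the two actions in each, and negate the rewards of the second copy. The comparison is then a policy evaluation, and MGLA's Theorem 4.5 applies.

Hence a constant-depth circuit with PL gates computes the optimal table for one epoch from the later tables. Stacking $k$ such circuits and a final evaluation gives an $\mathrm{AC}^0$ Turing reduction to PL, so the problem is in PL. Hardness holds with one action, by MGLA's Lemma 4.3.

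For the second claim, a default step acts on the value vector as an affine map. All powers of this map up to $|M|$ can be computed by doubling, in $O(\log|M|)$ rounds of $\mathrm{TC}^0$. After that, each epoch and each stretch between epochs takes one round. Hardness follows from the reduction in Theorem 5.1, with epochs $1,\dots,D+1$.

(2) With polynomial horizon, (2) is still a scaled GapP function relative to the later decisions. As in Lemma 5.2, the optimal decisions at the $j$th epoch from the end are in $\mathrm P^{\mathrm C_j\mathrm P}$. The optimal value is then a scaled $\mathrm{GapP}^{\mathrm C_k\mathrm P}$ function, and its positivity is in $\mathrm C_{k+1}\mathrm P$.

For hardness, use the buyout problem (1) with $D=k+1$, default action *go*, and epochs $2,\dots,k+1$. □

## 7. DISCUSSION AND OPEN QUESTIONS

The value of a decision depends on the representation. In a flat MDP with polynomial horizon, any fixed number of decision epochs costs no more than policy evaluation. In a compressed MDP with few actions, each epoch adds a level of the counting hierarchy, even if the only choice is whether to quit. A polynomial-time reduction from $k+1$ epochs to $k$ exists if and only if that hierarchy collapses to $\mathrm C_{k+1}\mathrm P$.

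For succinct MDPs we have not proved completeness. The problem is hard for $\mathrm{NP}^{\mathrm C_{h-1}\mathrm P}$ and lies in $\mathrm{MA}^{\mathrm C_{h-1}\mathrm P}$, and the same gap occurs one level higher for POMDPs. Removing the randomness from Lemma 5.5 would close both gaps.

Our reductions do not show that approximation to moderate accuracy is hard. The margin in Lemma 4.2 shrinks by a factor of $4m^3$ per layer. With a constant margin the picture is different, since Arthur–Merlin games with a fixed number of rounds collapse to two moves [Babai and Moran 1988]. For flat buyout problems with logarithmic horizon, our proof of $\mathrm{TC}^1$-hardness uses $O(\log^2 n)$ bits of the value. We do not know whether fewer would suffice.
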